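# Consensus tracking of an unknown leader with input delay and equal input bounds: a periodicity criterion and growth rates of the error

Claude

*Autonomous unpublished manuscript*

## Abstract

Consensus tracking is studied for identical controllable linear agents with a constant input delay and harmonic disturbances. The leader and the followers obey the same Euclidean input bound, and no follower is told the leader's input. Measurements are exact and controllers are deterministic. First, it is shown that the tracking errors can be kept bounded if and only if two conditions hold: the plant augmented with the exosystem is neutrally stable, and on the undamped modes the free motion returns the input subspace to itself at some positive time. For one input, the second condition says that the undamped frequencies are commensurate. Then, when only the second condition fails, the optimal growth of the error is determined in two cases. It is of order $\log t$ if the undamped part has Diophantine frequencies and controllability index two. It is of order $t^{2/9}$ if there is one input and the undamped part consists of two oscillators with a badly approximable frequency ratio. The lower bounds hold even for centralized controllers. The upper bounds are attained without communication on every directed graph rooted at the leader.

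## 1. Introduction

In consensus tracking, a group of followers must reproduce the motion of a leader from relative measurements. A leader with an unknown input of norm at most $\epsilon$ is usually handled by adding a unit-vector term of gain $\alpha\ge\epsilon$ to a linear feedback [2]. Adaptive coupling gains remove the need for global information on directed graphs [3]. Jiang, Peng, Rahmani, Hu and Wen [1] brought these tools to agents with input delay and harmonic disturbances, using Artstein's reduction [4] and an extended state observer. Their predictor uses the leader's recent input, and the followers' total inputs are unconstrained.

The agents in [1] are identical, and the condition $\alpha\ge\epsilon$ allows equality. This suggests a question. *If the followers have exactly the leader's actuator, with the same delay and the same bound, and the leader announces nothing, can they stay within a bounded distance of it?*

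Saturated followers have been studied for leaders without input [5,6], and saturation with delay for a single plant [7]. There the follower has spare authority with which to correct its error. Here it has none. Linear pursuit games [8,9] are also close, including games with an information lag [10] and games between harmonic oscillators of the same type [11]. The basic strategy of that theory cancels the opponent's current input, which the delay prevents. The closest boundedness results concern error diffusion with changing convex sets [12,13]. They give sufficient conditions for polytopes with finitely many face normals, whereas the sets arising here are curved and rotate quasi-periodically. To my knowledge, neither the question above nor its dependence on the arithmetic of the frequencies has been treated.

The contributions are as follows.

1. Theorem 3.4 answers the question for every controllable plant. The criterion depends neither on the graph nor on the size of the positive delay.
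2. For neutrally stable augmented plants that fail the criterion, Theorem 3.5 bounds the growth of the error. The order $\log t$ is optimal when the undamped part has Diophantine frequencies and controllability index two.
3. Theorem 3.7 gives the optimal order $t^{2/9}$ when the undamped part is instead a pair of oscillators with one input and a badly approximable frequency ratio.

Several ideas are borrowed. The use of Minkowski summands goes back to [8], and the link between curvature and logarithmic loss is known in online prediction [14]. Martingale formulas for the values of repeated games appear in [15,16]. The finite length of successive projections onto nested sets is used in [17].

## 2. Preliminaries and model formulation

### 2.1. Mathematical preliminaries

Norms are Euclidean, and $|Z|$ is the measure of a set $Z\subset\mathbb R$. The letters $c,C$ denote positive constants that may change from line to line. A matrix $M$ is *neutrally stable* if $e^{Mt}$ is bounded for $t\ge0$.

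The support function of a compact convex set $\mathcal W$ is $\ell\mapsto\max_{z\in\mathcal W}\ell^Tz$. Support functions are exactly the convex positively homogeneous functions, and they add under addition of sets [18].

A vector $\omega$ is *Diophantine* if there are $c,\kappa>0$ such that $|k^T\omega|\ge c\|k\|^{-\kappa}$ for all integer vectors $k$ with $k^T\omega\ne0$. By Liouville's inequality, every vector of algebraic numbers is Diophantine. The ratio $\omega_2/\omega_1$ is *badly approximable* if $|\omega_2k_1-\omega_1k_2|\ge c/|k_1|$ for all integers $k_1\ne0$ and $k_2$. Quadratic irrationals are badly approximable.

**Lemma 2.1** (rolling ball, see [18]). *Let $\phi$ be a support function that is $C^2$ away from the origin. If $\phi\le K$ and $\nabla^2\phi\le KI$ on the unit sphere, then $K\|\cdot\|-\phi$ is convex.*

**Lemma 2.2** ([19]). *If a smooth real function satisfies $|\phi^{(r)}|\ge a>0$ on an interval, with $r\ge1$, then $|\{|\phi|\le d\}|\le C_r(d/a)^{1/r}$ on that interval.*

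**Lemma 2.3** ([20]). *Let $(\hat w_k)$ be a bounded sequence in a Euclidean space with $\|\hat w_k-\hat w_m\|\le\|\hat w_{k-1}-\hat w_m\|$ for $1\le k\le m$. Then $\sum_k\|\hat w_k-\hat w_{k-1}\|\le C\operatorname{diam}\{\hat w_k\}$, where $C$ depends only on the dimension.*

**Lemma 2.4** ([21,22]). *If $|k^T\beta|\ge c\|k\|^{-\kappa}$ for all nonzero $k\in\mathbb Z^r$, then $\{t\beta:0\le t\le C\rho^{-\kappa}\}$ is $\rho$-dense in $\mathbb R^r/2\pi\mathbb Z^r$ for $0<\rho\le1$.*

### 2.2. Model formulation

As in [1], the leader $0$ and the followers $1,\dots,N$ satisfy
$$
\dot x_i(t)=Ax_i(t)+Bu_i(t-\tau)+Ew_i(t),\qquad \dot w_i(t)=Sw_i(t), \tag{1}
$$
with $x_i\in\mathbb R^n$ and $u_i\in\mathbb R^p$. The tracking error is $\tilde x_i=x_i-x_0$. Follower $i$ measures $\xi_i=\sum_{j=0}^Na_{ij}(x_i-x_j)$, where $a_{ij}\ge0$ are the adjacency weights. Its in-degree is $d_i=\sum_{j=0}^Na_{ij}$.

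**Assumption 1.** The delay $\tau>0$ is known, $(A,B)$ is controllable, and $S$ is diagonalizable with all eigenvalues on the imaginary axis.

**Assumption 2.** Every follower can be reached from the leader along a directed path.

**Assumption 3.** Every input, including $u_0$, is a measurable function on $[-\tau,\infty)$ with values in $\mathbb U=\{u:\|u\|\le\epsilon\}$, where $\epsilon>0$.

These assumptions are in force unless stated otherwise. By Assumption 2, $\xi=(\mathcal L_1\otimes I)\tilde x$, where the follower block $\mathcal L_1$ of the Laplacian is nonsingular.

The *initial data* are all $x_i(0)$ and $w_i(0)$, together with the followers' inputs on $[-\tau,0)$. A *controller* is any deterministic rule that gives the followers' inputs at time $t\ge0$ as a function of the initial data and of $u_0$ on $[-\tau,t-\tau)$. This includes centralized feedback from the past states of all agents. A *local protocol* is one rule, independent of the graph, by which follower $i$ computes its input from $d_i$ and the samples $\xi_i(k\tau)$ received so far. It is fully distributed and uses no communication.

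**Definition 1.** Put $\mathcal E_i(t)=\max_{0\le s\le t}\|\tilde x_i(s)\|$.

- *Bounded tracking* means that every $\mathcal E_i$ is bounded, for all initial data and every $u_0$.
- An order $g(t)$ is *attainable* if a local protocol gives $\mathcal E_i(t)\le Cg(t)$ for all $i$, all $u_0$ and all $t\ge2$. The constant may depend on the graph and the initial data.
- An order $g(t)$ is *unavoidable* if, for every controller, every follower $i$ and all initial data with zero disturbances, some $u_0$ gives $\mathcal E_i(t)\ge cg(t)$ for all $t\ge t_0$. Here $c$ and $t_0$ depend only on $A,B,\tau,\epsilon$.

The first condition of the criterion is

**(C1)** $A_e=\begin{bmatrix}A&E\\0&S\end{bmatrix}$ is neutrally stable.

Under (C1) the imaginary eigenvalues of $A_e$ are semisimple, so each eigenvector $\varphi$ of $S$ extends to an eigenvector $(\Pi\varphi,\varphi)$ of $A_e$. Defining $\Pi$ in this way on an eigenbasis and taking its real part gives
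$$
\Pi S=A\Pi+E. \tag{2}
$$
Moreover, in suitable coordinates $A=\operatorname{diag}(A_c,A_s)$, with $A_c$ skew-symmetric and $A_s$ Hurwitz. The controllable pair $(A_c,B_c)$ is the *undamped part*. Its *frequencies* are the numbers $\omega>0$ for which $\mathrm i\omega$ is an eigenvalue of $A_c$. Its *controllability index* $\mu$ is the least integer for which $[B_c,\dots,A_c^{\mu-1}B_c]$ has full row rank. The second condition, which is void if $A$ is Hurwitz, is

**(C2)** $e^{A_cT}\operatorname{Im}B_c=\operatorname{Im}B_c$ for some $T>0$.

**Remark 1.** Condition (C2) holds if the frequencies are commensurate, and also if $B_c$ has full row rank. For $p=1$ it gives $e^{2A_cT}B_c=B_c$, hence $e^{2A_cT}=I$ by controllability. So for one input it is equivalent to commensurability.

The Hurwitz part of $\tilde x_i$ is bounded uniformly in the inputs. In all proofs that assume (C1), this part is dropped, the subscript $c$ is omitted, and the variables are scaled so that
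$$
A^T=-A,\qquad \epsilon=1,\qquad \|B\|\le1 .
$$
Define
$$
h_\ell(s)=B^Te^{As}\ell,\qquad \mathcal R=\Big\{\int_0^\tau e^{-As}Bu(s)\,ds:\ \|u(s)\|\le1\Big\}.
$$
The set $\mathcal R$ is compact and convex and lies in the ball of radius $\tau$. Its support function is $f(\ell)=\int_0^\tau\|h_\ell(s)\|\,ds$.

**Lemma 2.5.** *Let $\mu\ge2$. For every unit vector $\ell$ and every interval $I$ of length $\tau$,*
$$
|\{s\in I:\|h_\ell(s)\|\le d\}|\le Cd^{1/(\mu-1)} .
$$

*Proof.* By the rank condition, at every $s$ some component of some $h_\ell^{(r)}(s)=B^TA^re^{As}\ell$, with $0\le r<\mu$, has modulus at least $2c$. The derivatives up to order $\mu$ are uniformly bounded. Hence $I$ splits into a bounded number of intervals, on each of which one such component has modulus at least $c$. For $d<c$ the intervals with $r=0$ contribute nothing, and Lemma 2.2 applies to the others. For $d\ge c$ the bound is trivial. ∎

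## 3. Main results

Subsection 3.1 reduces protocol design to a forecasting problem. Subsection 3.2 characterizes bounded tracking, and Subsections 3.3 and 3.4 treat the growth of the error.

### 3.1. Protocol design

For $j\ge0$ put
$$
I_j=[2j\tau,(2j+1)\tau],\qquad \mathcal R_j=e^{-2j\tau A}\mathcal R,\qquad f_j(\ell)=\int_{I_j}\|h_\ell(s)\|\,ds .
$$
Then $f_j$ is the support function of $\mathcal R_j$. A *forecaster* chooses $q_j\in\mathcal R_j$ knowing $b_0,\dots,b_{j-1}$, after which an arbitrary $b_j\in\mathcal R_j$ is revealed. Its accumulated error is
$$
z_0=0,\qquad z_{j+1}=z_j+b_j-q_j .
$$
A time shift only rotates all the sets by one orthogonal matrix, so a forecaster can be started at any time.

For $g(t)=t^\gamma$ with $\gamma>0$, and for $g(t)=\log t$, it is enough to achieve $\max_{j\le J}\|z_j\|\le Cg(J)$ for each large known horizon $J$. Restarting with horizons $2^r$, respectively $2^{2^r}$, and summing the bounds then gives $\|z_j\|\le Cg(j)$ for all $j\ge2$.

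**Lemma 3.1.** *Assume (C1), and let $g(t)$ be $1$, $\log t$ or a positive power of $t$. If a forecaster guarantees $\|z_j\|\le Cg(j)$ for all $j\ge2$, then $g$ is attainable.*

*Proof.* Fix a follower $i$ and put $y=-\xi_i/d_i$. Then
$$
\dot y=Ay+B\big(\bar u(t-\tau)-u_i(t-\tau)\big)+Ee^{St}w^*,\qquad \bar u=\frac1{d_i}\sum_ja_{ij}u_j,
$$
for an unknown constant vector $w^*$. By convexity, $\bar u(t)\in\mathbb U$ whatever the neighbors do.

Let $Y_k=e^{-Ak\tau}y(k\tau)$ and $M_k=e^{-Ak\tau}\Pi e^{Sk\tau}$. The matrices $M_k$ are bounded. By (2),
$$
Y_{k+1}-Y_k=b^k-q^k+(M_{k+1}-M_k)w^*,
$$
where $b^k,q^k\in e^{-Ak\tau}\mathcal R$ are the contributions of $\bar u$ and $u_i$ during the window $[k\tau,(k+1)\tau]$. For $k\ge1$, the follower can realize any value of $q^k$ that it selects at time $(k-1)\tau$.

At time $(k+1)\tau$, $k\ge1$, the follower knows $\beta_k=Y_{k+1}-Y_k+q^k$. It forms the closed convex set
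$$
\Omega_k=\{w:\ \beta_l-(M_{l+1}-M_l)w\in e^{-Al\tau}\mathcal R\ \text{ for }1\le l\le k\},
$$
which contains $w^*$. Starting from $\hat w_0=0$, it takes $\hat w_k$ to be the point of $\Omega_k$ nearest to $\hat w_{k-1}$, and sets
$$
\hat b^k=\beta_k-(M_{k+1}-M_k)\hat w_k\in e^{-Ak\tau}\mathcal R .
$$
One forecaster is run on the windows $1,3,5,\dots$ and another on $2,4,6,\dots$. They are fed with $\hat b^k$ and return $q^k$. This is causal, because $\hat b^k$ becomes available at time $(k+1)\tau$, when $q^{k+2}$ must be selected.

Summation by parts gives
$$
Y_{J+1}-Y_1=\sum_{k=1}^J(\hat b^k-q^k)+M_{J+1}\hat w_J-\sum_{k=1}^JM_k(\hat w_k-\hat w_{k-1}).
$$
The first sum is $O(g(J))$. Projection onto $\Omega_k$ does not increase the distance to any point of $\Omega_k$, in particular to $w^*$ or to $\hat w_m$ with $m\ge k$. So Lemma 2.3 bounds the other terms by $C\|w^*\|$.

The variation of $e^{-At}y(t)$ within a window is bounded. Thus $\xi_i(t)=O(g(t))$ for every $i$, uniformly in $u_0$. Since $\mathcal L_1$ is nonsingular, the same holds for $\tilde x_i$. ∎

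**Remark 2.** Equal input bounds are what make communication unnecessary. The average of a follower's neighbors is itself an admissible leader, even when the graph has cycles.

One forecaster will be used twice. Suppose that a compact convex set $\mathcal W\ni0$ has a support function $H$ such that every $H-f_j$ is convex. Then $\mathcal W=\mathcal R_j+\mathcal C_j$ for compact convex sets $\mathcal C_j$. Given $z_j\in\mathcal W$, choose $q_j\in\mathcal R_j$ with $z_j-q_j\in\mathcal C_j$. Then
$$
z_{j+1}=(z_j-q_j)+b_j\in\mathcal W . \tag{3}
$$

### 3.2. Bounded tracking

The followers' inputs on $[t-\tau,t)$ depend only on $u_0$ before $t-\tau$. Hence $u_0$ can be constructed in steps of length at most $\tau$, with knowledge of the followers' inputs during the same step. For a fixed controller and fixed initial data, the result is an ordinary function of time. In particular, the leader can *copy* follower $i$, which means $u_0=u_i$.

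In the next two lemmas, (C1) holds and the disturbances are zero. Let $G$ be the closure of $\{e^{At}:t\ge0\}$. It is a torus of orthogonal matrices, with Lie algebra $\mathfrak g\ni A$. Let $W(\rho)<\infty$ be a time such that $\{e^{At}:0\le t\le W(\rho)\}$ is $\rho$-dense in $G$. For $X\in\mathfrak g$ with $\|X\|\le1$ and for $0<\theta\le1$, define
$$
\Delta_\theta(\ell)=\tfrac12\big[f(\ell+\theta X\ell)+f(\ell-\theta X\ell)\big]-f(\ell).
$$

**Lemma 3.2.** *Let $\ell_*$ be a unit vector, and suppose that $\Delta_\theta(\ell)\ge\gamma>0$ for all unit $\ell$ with $\|\ell-\ell_*\|\le\rho$. Against any controller and after any history, the leader can force*
$$
\|\tilde x_i\|>K:=\gamma\theta^{-2}-2\tau
$$
*within a further time $5\theta^{-2}(W(\rho)+\tau)$.*

*Proof.* Put $x=x_0-x_i$ and $\Phi(x)=\max_{\ell\in G\ell_*}\ell^Tx$. This function is $G$-invariant, and $|\Phi(x)|\le\|x\|$. The leader plays in rounds.

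In each round it first copies the follower. Then $x$ and its maximizer in $\Phi$ both rotate under $e^{At}$. Within time $W(\rho)$ there is therefore $\ell\in G\ell_*$ with $\Phi(x)=\ell^Tx$ and $\|\ell-\ell_*\|\le\rho$.

At that moment the follower's contribution $q\in\mathcal R$ to the next $\tau$ time units is already fixed. Let $m_\pm=\ell\pm\theta X\ell$, and choose $b_\pm\in\mathcal R$ with $m_\pm^Tb_\pm=f(m_\pm)$. The leader can move the state to either of the points $e^{A\tau}y_\pm$, where $y_\pm=x+b_\pm-q$.

We have $e^{\pm\theta X}\ell\in G\ell_*$ and $\|e^{\pm\theta X}\ell-m_\pm\|\le\theta^2/2$. Using $\ell^Tq\le f(\ell)$ gives
$$
\begin{aligned}
\tfrac12[\Phi(y_+)+\Phi(y_-)]
&\ge \ell^T(x-q)+\tfrac12[f(m_+)+f(m_-)]-\tfrac{\theta^2}2(\|x\|+2\tau)\\
&\ge\Phi(x)+\gamma-\tfrac{\theta^2}2(\|x\|+2\tau).
\end{aligned}
$$
So, while $\|x\|\le K$, one of the two choices increases $\Phi$ by at least $\gamma/2$. At most $4K/\gamma\le4\theta^{-2}$ such increases are compatible with $|\Phi|\le K$. Hence at most $5\theta^{-2}$ rounds are needed. ∎

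**Lemma 3.3.** *If (C2) fails, there are $X$ and a unit vector $\ell_*$ such that $\Delta_\theta(\ell_*)\ge c\theta^2\log(1/\theta)$ for all small $\theta$. If $p=1$, they also satisfy $\Delta_\theta(\ell_*)\ge c\theta^{3/2}$.*

*Proof.* Let $\mathcal K=\ker B^T$. Suppose first that
$$
B^TX\ell\in\mathbb R\,B^TA\ell\qquad\text{for all }X\in\mathfrak g,\ \ell\in\mathcal K. \tag{4}
$$
On $\mathcal K$, the map $B^TX$ then factors as $LB^TA$, where $L$ is a linear map on $B^TA\mathcal K$ that has every nonzero vector as an eigenvector. Thus $L$ is a scalar $a$, and $X-aA$ leaves $\mathcal K$ invariant.

It follows that the closed subgroup $G_0\subset G$ preserving $\mathcal K$ has codimension at most one. So $G/G_0$ is a point or a circle, and $e^{AT}\in G_0$ for some $T>0$. Being orthogonal, $e^{AT}$ also preserves $\mathcal K^\perp=\operatorname{Im}B$. This is (C2).

Therefore (4) fails for some $X$ with $\|X\|\le1$ and some unit $\ell_*\in\mathcal K$. Put $h=h_{\ell_*}$ and $k=h_{X\ell_*}$. Then $h(0)=0$ and $k(0)\notin\mathbb R\,h'(0)$. The number $\Delta_\theta(\ell_*)$ is the integral over $[0,\tau]$ of the nonnegative function
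$$
\tfrac12\big(\|h+\theta k\|+\|h-\theta k\|\big)-\|h\|. \tag{5}
$$

i) Let $h'(0)=0$, which must be the case if $p=1$. The function (5) is at least $\theta\|k\|-\|h\|$, which is at least $c\theta$ for $0\le s\le c\sqrt\theta$. Hence $\Delta_\theta(\ell_*)\ge c\theta^{3/2}$, and both claims follow.

ii) Let $h'(0)\ne0$. For small $s>0$, the component $k^\perp$ of $k(s)$ orthogonal to $h(s)$ has norm at least $c$. By the triangle inequality in the plane, (5) is at least
$$
\sqrt{\|h\|^2+\theta^2\|k^\perp\|^2}-\|h\|\ \ge\ \frac{c\theta^2}{s+\theta}.
$$
Integration proves the claim. ∎

The function $\Delta_\theta$ is Lipschitz in $\ell$, uniformly in $\theta$. So for small $\theta$ these bounds remain valid, with a smaller $c$, for $\|\ell-\ell_*\|\le\theta^2$.

**Theorem 3.4.** *Under Assumptions 1–3, the following are equivalent.*

*(a) Some controller achieves bounded tracking on some graph with $N\ge1$.*

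*(b) A local protocol achieves bounded tracking on every graph, with bounds independent of $u_0$.*

*(c) Conditions (C1) and (C2) hold.*

*Proof.* Clearly (b) implies (a).

Assume (a). If the leader copies follower $1$, then $(\tilde x_1,w_1-w_0)$ is a solution of the linear system with matrix $A_e$, with an arbitrary initial state. This gives (C1). If (C2) failed, take zero disturbances and apply Lemmas 3.2 and 3.3 in successive stages with $\theta=2^{-k}$ and $\rho=\theta^2$, for all large $k$. Stage $k$ forces an error of at least $ck$. The concatenated input makes $\tilde x_1$ unbounded, which contradicts (a).

Assume (c). Replace $T$ by a multiple so that $T\ge\tau$, and let $P$ be the orthogonal projector onto $\operatorname{Im}B$. By Lemma 2.1, applied in $\operatorname{Im}B$, the function $K\|Py\|-\|B^Ty\|$ is convex for some $K$. Define the support function
$$
H(\ell)=K\int_0^T\|Pe^{As}\ell\|\,ds\ \ge0 .
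$$
By (C2), $P$ commutes with $e^{AT}$, so the integrand is $T$-periodic. The integral may thus be taken over an interval of length $T$ containing $I_j$, which shows that $H-f_j$ is convex. The forecaster (3) has bounded error, and Lemma 3.1 gives (b). ∎

**Remark 3.** Followers that are told $u_0$ can apply $u_i=u_0$, and then (C1) alone gives bounded tracking. Condition (C2) is caused entirely by the combination of a delay and an unannounced input.

### 3.3. Growth of the tracking error

If (C2) fails, then $\mu\ge2$ by Remark 1.

**Theorem 3.5.** *Under Assumptions 1–3, suppose that (C1) holds and (C2) fails.*

*(i) The order $\log t$ is attainable if $\mu=2$. The order $t^{(\mu-2)/(2\mu-2)}$ is attainable if $\mu\ge3$.*

*(ii) If the frequencies are Diophantine, then $\log t$ is unavoidable. If in addition $p=1$, some positive power of $t$ is unavoidable.*

*In particular, $\log t$ is the optimal order for Diophantine frequencies and $\mu=2$.*

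*Proof.* (i) For $0<\sigma\le1/2$, let $\mathcal R_j^\sigma\supset\mathcal R_j$ be the set with support function
$$
f_j^\sigma(\ell)=\int_{I_j}\sqrt{\|h_\ell(s)\|^2+\sigma^2\|\ell\|^2}\,ds,
$$
and put
$$
\Lambda=\max_{\|\ell\|=1}\int_0^\tau\big(\|h_\ell(s)\|^2+\sigma^2\big)^{-1/2}ds .
$$
For $Q>0$, the Hessian of $\sqrt{\ell^TQ\ell}$ is at most $Q/\sqrt{\ell^TQ\ell}$, and here $Q\le2I$. Hence, on the unit sphere,
$$
f_j^\sigma\le2\Lambda,\qquad \nabla^2f_j^\sigma\le2\Lambda I,\qquad 0\le f_j^\sigma-f_j\le\sigma^2\Lambda .
$$
By Lemma 2.1 and (3), a forecaster allowed to use $\mathcal R_j^\sigma$ keeps its error in the ball of radius $2\Lambda$. Simulate that forecaster, and output the point of $\mathcal R_j$ nearest to each of its forecasts. Each replacement has size at most $\sigma^2\Lambda$. With $\sigma=J^{-1/2}$, the error up to step $J$ is at most $3\Lambda$.

Splitting the integral according to the dyadic size of $\|h_\ell\|$ and using Lemma 2.5 gives
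$$
\Lambda\le C\sum_{r\ge0:\ 2^r\sigma\le2}(2^r\sigma)^{\frac1{\mu-1}-1}.
$$
This is $O(\log J)$ for $\mu=2$ and $O(J^{(\mu-2)/(2\mu-2)})$ for $\mu\ge3$. Lemma 3.1 now applies.

(ii) Let $\beta\in\mathbb R^r$ be a $\mathbb Z$-basis of the additive group generated by the frequencies. Its entries are integer combinations of the frequencies, so it satisfies the hypothesis of Lemma 2.4. The frequencies are in turn integer combinations of its entries. Thus $G$ is the image of $\mathbb R^r/2\pi\mathbb Z^r$ under a Lipschitz homomorphism that sends $t\beta$ to $e^{At}$, and we may take $W(\rho)\le C\rho^{-\kappa}$.

Stage $k$ in the proof of Theorem 3.4 therefore ends by time $C2^{(2+2\kappa)k}$. It forces an error of at least $ck$, and of at least $c2^{k/2}$ if $p=1$. Both claims follow. ∎

### 3.4. Two undamped oscillators with one input

In this subsection $p=1$, and the eigenvalues of $A_c$ are $\pm\mathrm i\omega_1,\pm\mathrm i\omega_2$, with $\omega_2/\omega_1$ badly approximable. Then $\mu=4$, and Theorem 3.5 gives the order $t^{1/3}$. To improve it, one must use the fact that near-multiple zeros of $h_\ell$ are rare.

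For unit vectors $v,v'$ put
$$
D_j(v,v')=\int_{I_j}\big(|h_{v'}|-\operatorname{sgn}(h_v)\,h_{v'}\big)\,ds .
$$

**Lemma 3.6.** *For all small $\theta$ and every unit vector $\bar v$, there are numbers $\psi_j(\bar v)\ge0$ such that*
$$
D_j(v,v')\le C\theta^{-2/3}\|v'-v\|^2+\psi_j(\bar v) \tag{6}
$$
*for all unit $v,v'$ with $\|v-\bar v\|\le\theta$. Their sum over any $\lceil1/\theta\rceil$ consecutive indices is at most $C\theta^{4/3}$. The constants do not depend on $\bar v$ or $\theta$.*

*Proof.* Write $h=h_{\bar v}$. Call a time $s$ *critical* if $|h(s)|\le2\theta$ and $|h'(s)|\le\theta^{2/3}$. Call it *flat* if in addition $|h''(s)|\le c_0$, where $c_0$ is a small constant fixed below.

Firstly, we prove (6). Let $d=\|v'-v\|$ and $Z=\{s\in I_j:|h_v(s)|\le d\}$. Since $|h_{v'}-h_v|\le d$, we have $D_j\le2d|Z|$. Lemma 2.5 gives $D_j\le Cd^{4/3}$. This settles the case $d\ge\theta$, and it shows that $\psi_j=C\theta^{4/3}$ is always sufficient. We use this value when $I_j$ contains a flat time.

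Now let $d\le\theta$, so that $|h|\le2\theta$ on $Z$. At a noncritical point of $Z$ we have $|h_v'|\ge\theta^{2/3}/2$. At a critical point that is not flat we have $|h_v''|\ge c_0/2$. The subsets of $I_j$ defined by these two inequalities have a bounded number of components. Indeed, $h_v''$ and $h_v'''$ are nonzero solutions of a fixed linear differential equation with constant coefficients, so they have a bounded number of zeros in $I_j$. Lemma 2.2 gives two cases.

- If $I_j$ has no critical time, then $|Z|\le Cd\theta^{-2/3}$, and $\psi_j=0$ suffices.
- If $I_j$ has critical times but no flat time, then $|Z|\le Cd\theta^{-2/3}+C\sqrt d$. Since $d^{3/2}\le\theta^{-2/3}d^2+\theta^2$, the value $\psi_j=C\theta^2$ suffices.

It remains to show that, among $\lceil1/\theta\rceil$ consecutive intervals $I_j$, only $O(\theta^{-2/3})$ contain a critical time and only $O(1)$ contain a flat time.

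Secondly, we reduce this count to one phase variable. Write $h=r_1\sin\varphi_1+r_2\sin\varphi_2$, where $r_l\ge0$, $\dot\varphi_l=\omega_l$ and $c\le r_1+r_2\le C$. At each time put
$$
\varphi_l=\chi_l+\pi k_l,\qquad k_l\in\mathbb Z,\quad |\chi_l|\le\pi/2,\qquad \eta=\omega_2\chi_1-\omega_1\chi_2 .
$$
The quantity $\omega_2\varphi_1-\omega_1\varphi_2$ is constant. If the values of $\eta$ at two times differ by at most $a$, the increments of $k_1,k_2$ therefore satisfy $\pi|\omega_2\Delta k_1-\omega_1\Delta k_2|\le a$. By bad approximability, either $\Delta k_1=0$ or $|\Delta k_1|\ge c/a$.

Over our intervals, $k_1$ ranges within $O(1/\theta)$ consecutive integers, and each of its values occurs in $O(1)$ intervals. Thus the times at which $\eta$ lies in a given interval of length $a$ meet at most
$$
C(1+a/\theta) \tag{7}
$$
of the intervals $I_j$.

Thirdly, consider a critical time. There
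$$
r_1|\sin\chi_1|=r_2|\sin\chi_2|+O(\theta),\qquad \omega_1r_1\cos\chi_1=\omega_2r_2\cos\chi_2+O(\theta^{2/3}).
$$
These relations imply $r_1,r_2\ge c$, with $c$ independent of $c_0$. With $\zeta=r_1\sin\chi_1$, squaring them gives
$$
Q(\zeta):=\omega_1^2(r_1^2-\zeta^2)-\omega_2^2(r_2^2-\zeta^2)=O(\theta^{2/3}). \tag{8}
$$
Since $\omega_1\ne\omega_2$, this determines $\zeta^2$, and hence $\sin^2\chi_1$ and $\sin^2\chi_2$, up to $O(\theta^{2/3})$. The map $\sin^2\chi\mapsto|\chi|$ is Hölder continuous with exponent $1/2$. So $\eta$ lies in one of four fixed intervals of length $O(\theta^{1/3})$, and (7) gives the first count.

Fourthly, consider a flat time. The identity $h''+\omega_2^2h=(\omega_2^2-\omega_1^2)r_1\sin\varphi_1$ allows us to fix $c_0$ so that $|\zeta|\le\frac14\min(r_1,r_2)$. Both $\cos\chi_l$ then exceed $1/2$, and the smallness of $h'$ forces $k_1$ and $k_2$ to have opposite parity. Consequently $r_2\sin\chi_2=\zeta+O(\theta)$, and
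$$
\eta=\Gamma(\zeta)+O(\theta),\qquad \Gamma(\zeta)=\omega_2\arcsin\frac{\zeta}{r_1}-\omega_1\arcsin\frac{\zeta}{r_2}.
$$
In the stated range of $\zeta$,
$$
|\Gamma'(\zeta)|=\frac{\big|\omega_2\sqrt{r_2^2-\zeta^2}-\omega_1\sqrt{r_1^2-\zeta^2}\big|}{\sqrt{r_1^2-\zeta^2}\,\sqrt{r_2^2-\zeta^2}}\le C|Q(\zeta)| .
$$
Condition (8) confines $\zeta$ to at most two intervals of length $O(\theta^{1/3})$, on which $\Gamma'=O(\theta^{2/3})$. So $\eta$ lies in one of two fixed intervals of length $O(\theta)$, and (7) gives the second count. ∎

**Theorem 3.7.** *Under Assumptions 1–3 and (C1), let $p=1$ and let the undamped part consist of two oscillators with a badly approximable frequency ratio. Then the order $t^{2/9}$ is both unavoidable and attainable.*

*Proof.* Firstly, we prove the lower bound. The group $G$ rotates the two oscillators independently. Let $X$ generate the rotation of the first one at unit speed. Choose a unit vector $\ell_*$ for which $h_{\ell_*}$ is a multiple of
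$$
\omega_2\sin\omega_1s-\omega_1\sin\omega_2s=O(s^3).
$$
Then $h_{X\ell_*}(0)\ne0$. For a small constant $c_1$, the conditions $\|\ell-\ell_*\|\le c_1\theta$ and $0\le s\le c_1\theta^{1/3}$ imply $\theta|h_{X\ell}(s)|-|h_\ell(s)|\ge c\theta$. As in (5), this gives $\Delta_\theta(\ell)\ge c\theta^{4/3}$.

Lemma 2.4 with $\kappa=1$ gives $W(c_1\theta)\le C/\theta$. By Lemma 3.2, the leader forces an error $c\theta^{-2/3}$ within time $C\theta^{-3}$. Successive stages with $\theta=2^{-k}$ show that $t^{2/9}$ is unavoidable.

Secondly, we construct a forecaster for a horizon $J$. Let $\operatorname{cav}$ denote the concave envelope on the closed unit ball, and define
$$
U_J=0,\qquad U_j=\operatorname{cav}(U_{j+1}+f_j)-f_j,\qquad V_j(z)=\max_{\|\ell\|\le1}\big[\ell^Tz+U_j(\ell)\big].
$$
By Carathéodory's theorem and compactness, each envelope is upper semicontinuous, and its values are attained by finite convex combinations. Also $U_j\ge U_{j+1}\ge0$, so $V_j(z)\ge\|z\|$. The minimax theorem gives
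$$
\min_{q\in\mathcal R_j}\max_{b\in\mathcal R_j}V_{j+1}(z+b-q)
=\min_{q\in\mathcal R_j}\max_{\|\ell\|\le1}\big[\ell^T(z-q)+\operatorname{cav}(U_{j+1}+f_j)(\ell)\big]=V_j(z).
$$
Choosing a minimizing $q$ at every step ensures $\|z_j\|\le V_0(0)$ for all $j\le J$.

Start at a maximizer $\ell_0$ of $U_0$, and use the optimal convex combinations as transition probabilities. This produces a finitely valued martingale $\ell_0,\dots,\ell_J$ in the unit ball such that
$$
V_0(0)=\mathbb E\sum_{j<J}\big[f_j(\ell_{j+1})-f_j(\ell_j)\big].
$$

Thirdly, we estimate this expectation. Write $\ell_j=\lambda_jv_j$, with $\lambda_j=\|\ell_j\|$ and $\|v_j\|=1$, using a fixed unit vector when $\ell_j=0$. The martingale property gives
$$
V_0(0)=\mathbb E\sum_{j<J}\lambda_{j+1}D_j(v_j,v_{j+1}). \tag{9}
$$
For stopping times $T\le T'\le J$, it also gives
$$
\mathbb E\big[\lambda_{T'}\|v_{T'}-v_T\|^2\big]=2\,\mathbb E\big[\lambda_{T'}-v_T^T\ell_{T'}\big]=2\,\mathbb E[\lambda_{T'}-\lambda_T]. \tag{10}
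$$
Let $T_0=0$. Let $T_{r+1}$ be the smallest of $J$, $T_r+\lceil1/\theta\rceil$, and the first $j>T_r$ with $\|v_j-v_{T_r}\|>\theta$. For $T_r\le j<T_{r+1}$, apply (6) in (9) with $\bar v=v_{T_r}$.

By (10), the quadratic terms contribute at most $C\theta^{-2/3}$ in total. In the other terms, the factor $\mathbf 1_{\{T_r\le j<T_{r+1}\}}\psi_j(v_{T_r})$ is nonnegative and known at step $j$. Since $(\lambda_j)$ is a submartingale, replacing $\lambda_{j+1}$ by $\lambda_{T_{r+1}}$ does not decrease their expectation. By Lemma 3.6 they contribute at most
$$
C\theta^{4/3}\,\mathbb E\sum_{r:\,T_r<J}\lambda_{T_{r+1}} .
$$
The terms of this sum with $\|v_{T_{r+1}}-v_{T_r}\|>\theta$ have total expectation at most $2\theta^{-2}$, again by (10). There are at most $J\theta+1$ other terms, each at most $1$. Therefore
$$
V_0(0)\le C\big(\theta^{-2/3}+J\theta^{7/3}\big).
$$
The choice $\theta=J^{-1/3}$ gives $V_0(0)\le CJ^{2/9}$, and Lemma 3.1 completes the proof. ∎

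These rates also determine the benefit of a slightly stronger actuator.

**Corollary 3.8.** *Consider one follower with no disturbance, zero initial error and zero initial input history. Raise its input bound to $(1+\delta)\epsilon$, and let $R(\delta)$ be the infimum over controllers of $\sup_{u_0,t}\|\tilde x_1(t)\|$. As $\delta\downarrow0$,*

- *$R(\delta)=\Theta(\log(1/\delta))$ in the Diophantine case $\mu=2$ of Theorem 3.5;*
- *$R(\delta)=\Theta(\delta^{-2/7})$ in the case of Theorem 3.7.*

*Proof.* Let $g(t)$ be $\log t$ or $t^{2/9}$, respectively. Regard a controller as a causal function of $u_0$, and divide its output by $1+\delta$. The result obeys the original bound, and the error changes by at most $C\delta t$ up to time $t$. Hence $R(\delta)\ge cg(t)-C\delta t$ for $t\ge t_0$. For the lower bounds, take $t=1/\delta$, respectively a small multiple of $\delta^{-9/7}$.

For the upper bounds, run the two forecasters of Lemma 3.1 with horizon $J$, restarting every $2J$ windows. Each run has error at most $Cg(J)$ and leaves a known residual. By controllability, $\mathcal R$ contains a ball about the origin. So the spare input can contribute any vector of norm at most $c\delta$ per window. If $c\delta(2J-1)\ge Cg(J)$, the residual can be cancelled in equal parts over the last $2J-1$ windows of the next run. The error then remains $O(g(J))$. Take $J$ of order $\delta^{-2}$, respectively a large multiple of $\delta^{-9/7}$. ∎

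## 4. Examples

The following conclusions are consequences of the theorems and hold for every $\tau>0$.

**Example 1.** Let each agent be the undisturbed pair of oscillators
$$
\ddot y_1+y_1=F_1(t-\tau),\qquad \ddot y_2+k\,y_2=F_2(t-\tau).
$$
With two forces, $\operatorname{Im}B$ is the velocity plane and $\mu=2$. Condition (C2) then reads $\sin T=\sin(\sqrt k\,T)=0$ for some $T>0$. With one common force, Remark 1 applies. The optimal orders of the error are as follows.

| Actuator | $k=4$ | $k=2$ |
|---|---|---|
| Two forces, $F_1^2+F_2^2\le\epsilon^2$ | bounded | $\log t$ |
| One force, $F_1=F_2\in[-\epsilon,\epsilon]$ | bounded | $t^{2/9}$ |

If the two forces are bounded separately, the problem splits into two single oscillators, and the error can be kept bounded for every $k>0$. The shape of the input constraint therefore matters.

**Example 2.** The plant simulated in [1] has the eigenvalue $\sqrt5-2>0$. Condition (C1) fails, so no controller achieves bounded tracking under Assumption 3. This does not conflict with [1], where the followers' inputs are unconstrained and the leader's input is used.

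## 5. Conclusion

Followers that share the leader's delayed, bounded actuator can track an unannounced motion with bounded error exactly when the augmented plant is neutrally stable and its undamped input subspace is periodic. Communication and knowledge of the graph do not enlarge this class, and they do not improve the optimal orders $\log t$ and $t^{2/9}$ in the two cases solved here. The optimal order for other plants that violate (C2) remains open. The protocols use exact measurements and store past samples, and the one in Theorem 3.7 is defined by dynamic programming. Measurement noise and efficient implementation are not addressed.
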